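\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{criterion}[theorem]{Criterion}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\rt}{\mathrm{root}}

\title{Estimating the Optimal Value of the Lasso and of Matrix Games\\ Is Almost as Hard as Solving Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lasso with $p$ features and the $p\times p$ zero-sum game can both be solved to additive accuracy $\epsilon$ from $\widetilde O(p/\epsilon^2)$ entries of the input. In several related problems, the optimal value is far cheaper to estimate than a solution is to find. We prove that here the saving is at most subpolynomial. For $p\ge\epsilon^{-2}$, a randomized algorithm needs $p/\epsilon^{2-o(1)}$ queries to estimate either optimal value, which determines the exponent of $1/\epsilon$. The same holds for $\ell_1$-constrained logistic regression and for deciding whether boosting can reach a positive margin. A quantum algorithm needs $\sqrt p/\epsilon^{3/2-o(1)}$ queries for the value of the Lasso and $\sqrt p/\epsilon^{2-o(1)}$ queries for the value of a game. The previous bound for the latter was $\Omega(\sqrt{p/\epsilon})$. The main idea is to split one bit into many shares by recursive secret sharing, to make each share expensive to read, and to let the convex program reconstruct the bit.
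\end{abstract}

\section{Introduction}

The Lasso \cite{Tib} fits a linear predictor under an $\ell_1$ budget, and boosting solves a zero-sum game between examples and base classifiers \cite{FS96}. In both, the optimal value says how well the available features can explain the data. One would like to know this number before paying for a fit. This paper shows that, in the worst case, the number costs almost as much as the fit.

Section \ref{sec:form} states the two problems, and Section \ref{sec:crit} explains how cost is counted. Earlier results are collected in Section \ref{sec:lit}. Section \ref{sec:contrib} describes the open question and our answer.

\subsection{Problem Formulation}\label{sec:form}

A prime denotes transposition, $\one$ is an all-ones vector, and $\Delta_p$ is the probability simplex. The notation $\widetilde O$ hides polylogarithmic factors.

In the \emph{regression problem}, the data are $X\in[-1,1]^{n\times p}$ and $y\in[-1,1]^n$, and the target is
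\[
F^*=\min_{\|\beta\|_1\le1}\Big\{F(\beta):=\frac1n\sum_{i=1}^n\ell\big((X\beta)_i,y_i\big)\Big\}.
\]
The Lasso has $\ell(z,y)=(y-z)^2$. Our lower bound covers every continuous loss with the following property.

\begin{condition}\label{cond:loss}
The function $\phi(z)=\ell(z,1)$ is twice continuously differentiable on $[-\frac12,\frac12]$. For a constant $C\ge1$, both $-\phi'$ and $\phi''$ take values in $[1/C,C]$ on this interval.
\end{condition}

Examples are the squared loss, the logistic loss $\ln(1+e^{-yz})$ and the exponential loss $e^{-yz}$.

In the \emph{game problem}, the data are $A\in[-1,1]^{n\times p}$, and the target is
\[
v(A)=\min_{\beta\in\Delta_p}\max_{1\le i\le n}(A\beta)_i .
\]

\subsection{Criteria to Measure Query Complexity}\label{sec:crit}

A query returns one entry of the data, without noise. A quantum algorithm may query in superposition. All other computation is free, so a lower bound on queries is also a lower bound on time.

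\begin{criterion}[Cost of solving]\label{crit:solve}
The cost of solving is the least worst-case number of queries needed to output, with probability at least $2/3$, a feasible $\beta$ with $F(\beta)\le F^*+\epsilon$. For a game, the output is a pair of mixed strategies with duality gap at most $\epsilon$.
\end{criterion}

\begin{criterion}[Cost of estimating]\label{crit:est}
The cost of estimating is the least worst-case number of queries needed to output, with probability at least $2/3$, a number within $\epsilon$ of $F^*$ or of $v(A)$. We denote it by $\mathsf R$ for randomized algorithms and by $\mathsf Q$ for quantum algorithms.
\end{criterion}

For games and for the Lasso, a solution yields the value to accuracy $O(\epsilon)$ after $O(\epsilon^{-2})$ further queries (Appendix \ref{app:upper}). A lower bound under Criterion \ref{crit:est} is therefore the stronger kind of statement.

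\subsection{Literature Review}\label{sec:lit}

Four lines of work are relevant.

The first gives algorithms. Grigoriadis and Khachiyan \cite{GK} solve a game with $\widetilde O((n+p)/\epsilon^2)$ queries. Hazan and Koren \cite{HK} solve the Lasso with $\widetilde O(p/\epsilon^2)$ queries. In the quantum model, Bouland et al.\ \cite{BGJST} solve a game in time $\widetilde O(\sqrt{n+p}/\epsilon^{5/2}+\epsilon^{-3})$, and Chen and de Wolf \cite{CdW} solve the Lasso in time $\widetilde O(\sqrt p/\epsilon^2)$.

The second gives lower bounds for solving. Building on \cite{CSS}, Chen and de Wolf \cite{CdW} prove that the Lasso needs $\widetilde\Omega(p/\epsilon^2)$ randomized queries and $\Omega(\sqrt p/\epsilon^{3/2})$ quantum queries. They hide a set of slightly biased columns and recover it from any near-minimizer. For $p\times p$ games, Fearnley and Savani \cite{FSav} prove a randomized bound of $\Omega(p^2)$ when $\epsilon$ is of order $1/p$.

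The third gives lower bounds for estimating. The closest result to ours is reported in \cite[Section 10.31.2]{Senge}: the value of a game needs
\[
\Omega\Big(\sqrt{\max\{n,p\}\,\min\{n,p,1/\epsilon\}}\Big)
\]
quantum queries. A bound of the same order for finding an equilibrium appears in \cite{Heis}. Clarkson, Hazan and Woodruff \cite{CHW} prove lower bounds of order $(n+p)/\epsilon^2$ for classification with a \emph{Euclidean} margin, which is a different problem from ours.

The fourth shows that estimating can be much cheaper than solving. For isotropic covariates, the loss of the best linear predictor can be estimated to constant accuracy from $O(\sqrt p)$ examples \cite{KV}. The minimum of a dense, suitably normalized quadratic function can be estimated from a number of entries that does not grow with the dimension \cite{HY}.

\subsection{Our Motivation and Contribution}\label{sec:contrib}

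These results leave open whether the value of the Lasso or of a game can be estimated with $\widetilde O(p/\epsilon^{2-c})$ queries for some $c>0$. The hidden-set argument cannot exclude this, because moving the hidden set only permutes the columns and leaves the value unchanged. Hiding a single column with bias $\epsilon$ does not work either. To profit from so small a bias, a solution must average many noisy columns. A large biased set, in turn, is detected by inspecting a small fraction of the columns.

Our contribution is a negative answer: \textbf{the randomized cost of estimating has the same exponents as the cost of solving}. For games this holds for all $n$, $p$ and $\epsilon$. The same instances give the quantum lower bounds in Table \ref{tab}. Our bounds lose a subpolynomial factor, and we do not prove that the quantum bounds are tight.

\begin{table}[htbp]
\centering\small
\caption{Query bounds for $n=p\ge\epsilon^{-2}$. The term $o(1)$ vanishes as $\epsilon\to0$, uniformly in $p$.}\label{tab}
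\begin{tabular}{llll}
\toprule
Problem & Upper bound & Earlier lower bound & This paper (estimating)\\
\midrule
Lasso, randomized & $\widetilde O(p/\epsilon^2)$ \cite{HK} & $\widetilde\Omega(p/\epsilon^2)$, solving only \cite{CdW} & $p/\epsilon^{2-o(1)}$\\
Game, randomized & $\widetilde O(p/\epsilon^2)$ \cite{GK} & $\Omega(p)$, from search & $p/\epsilon^{2-o(1)}$\\
Lasso, quantum & $\widetilde O(\sqrt p/\epsilon^2)$ \cite{CdW} & $\Omega(\sqrt p/\epsilon^{3/2})$, solving only \cite{CdW} & $\sqrt p/\epsilon^{3/2-o(1)}$\\
Game, quantum & $\widetilde O(\sqrt p/\epsilon^{5/2})$ \cite{BGJST} & $\Omega(\sqrt p/\epsilon^{1/2})$ \cite{Senge} & $\sqrt p/\epsilon^{2-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:construction} builds the hard instances, and Section \ref{sec:main} states the main theorem. Section \ref{sec:discuss} gives two consequences and discusses related ideas. Appendix \ref{app:upper} reviews the matching upper bounds, Appendix \ref{app:tools} states the quantum results that we cite, and Appendix \ref{app:proofs} contains the proofs.

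\section{The Proposed Construction}\label{sec:construction}

We want the optimal value to depend on a bit that cannot be learned without locating a large number of hidden columns. The construction has three blocks. A sharing tree splits the bit into many shares (Section \ref{sec:tree}). A public flow matrix lets a convex program recombine them (Section \ref{sec:flow}). A noise matrix makes each share expensive to read (Section \ref{sec:noise}).

The parameters are an odd prime $q$, integers $L\ge2$ and $B\ge1$, and a power of two $h\ge2$. Throughout,
\[
r=q-1,\qquad k=r^L,\qquad \delta=2^{-L},\qquad \Lambda=L+1,\qquad m=4h^2 .
\]
Note that $q\le k$ and $\Lambda\le1.5\ln(20k)$. We will let $q$ grow slowly, so that $1/\delta=k^{o(1)}$.

\subsection{Design of the Sharing Tree}\label{sec:tree}

Take the complete $r$-ary tree of depth $L$. It has $k$ leaves and at most $k$ internal nodes. Write $|u|$ for the depth of a node $u$, and $uc$ for its children, where $c\in\mathbb F_q\setminus\{0\}$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree at most $r/2$.

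A labeling $s=(s_u)$ of the nodes by elements of $\mathbb F_q$ is \emph{valid} if every internal node $u$ has a polynomial $P_u\in\mathcal P$ with
\[
P_u(0)=s_u,\qquad P_u(c)=s_{uc}\quad\text{for all }c\ne0 .
\]
The leaf labels of a valid labeling determine the root label, by interpolation. To draw from the distribution $\mathcal S_a$, set $s_\rt=a$ and proceed downward, choosing each $P_u$ uniformly subject to $P_u(0)=s_u$, with fresh randomness. This is Shamir's scheme \cite{Shamir}, composed along a tree as in \cite{BL}.

\begin{lemma}[Privacy]\label{lem:privacy}
For every set of at most $\delta k$ leaves, the joint law of their labels is the same under $\mathcal S_0$ and $\mathcal S_1$.
\end{lemma}
\begin{proof}See Appendix \ref{pf:privacy}.\end{proof}

\subsection{Design of the Flow Matrix}\label{sec:flow}

Let $D$ be a power of two with $2qk\le D\le4qk$. Give each pair $(u,a)$, consisting of a node and a field element, its own standard basis vector $e_{u,a}\in\mathbb R^D$. Put $e_*=e_{\rt,1}$. The flow matrix $G\in\mathbb R^{D\times p}$ has three kinds of columns $g_j$.
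\begin{enumerate}
\item For each internal node $u$ and each $P\in\mathcal P$, there is an \emph{internal column}
\[
g_{u,P}=e_{u,P(0)}-\frac1r\sum_{c\ne0}e_{uc,P(c)} .
\]
\item For each leaf $u$, each $a\in\mathbb F_q$ and each \emph{offset} $o\in\{1,\dots,B\}$, there is a \emph{leaf column} $g_{u,a,o}=e_{u,a}$.
\item The remaining columns, of which there is at least one, are zero. We call them \emph{slack columns}.
\end{enumerate}
Thus $\|g_j\|_1\le2$, and $G$ does not depend on $s$. One may read $e_{u,a}$ as the claim ``$s_u=a$''. An internal column trades a claim about $u$ for claims about its children, and a leaf column settles a claim about a leaf.

Now fix a valid labeling $s$ and an offset $o_u$ for each leaf $u$. The $k$ columns $(u,s_u,o_u)$ are \emph{good}, and all other leaf columns are \emph{bad}. Let $b\in\{0,1\}^p$ be the indicator of the bad columns. The next lemma says that a true claim at the root can be settled without bad columns, while a false claim needs weight $\delta$ on them.

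\begin{lemma}[Flows and potentials]\label{lem:flow}
\leavevmode
\begin{enumerate}
\item If $s_\rt=1$, there is $w\ge0$ with $Gw=e_*$ and $\|w\|_1=\Lambda$. It equals $1/k$ on every good column and $0$ on every bad column.
\item If $s_\rt=0$, there is $\pi\in[0,1]^D$ with $\pi'e_*=\delta$ and $0\le b_j-\pi'g_j\le1$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{pf:flow}.\end{proof}

\subsection{Design of the Noise Matrix}\label{sec:noise}

Given $s$ and the offsets, the matrix $Z\in\mathbb R^{m\times p}$ has independent columns. Its internal and slack columns are zero. A good column is uniform among the vectors in $\{\pm1\}^m$ with exactly $m/2$ positive entries. A bad column is uniform among those with exactly $m/2+2h$ positive entries. Hence, for every $\beta$,
\begin{equation}\label{eq:mean}
\frac1m\sum_{i=1}^m(Z\beta)_i=\frac{b'\beta}{h}.
\end{equation}

We say that an algorithm with query access to $Z$ \emph{finds the root} if it outputs $s_\rt$ with probability at least $0.6$, for every valid $s$ with $s_\rt\in\{0,1\}$ and every choice of offsets. The probability is over $Z$ and the algorithm.

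\begin{remark}
Hiding columns behind a small bias comes from \cite{CSS,CdW}, and our use of adversary composition for such columns follows \cite{CdW}. In those papers, the identity of the hidden columns is read from the output vector. Here it is decoded inside the optimization problem, and the output is one bit.
\end{remark}

\subsection{Summary of the Proposed Instances}

Let $H\in\{\pm1\}^{D\times D}$ be a Hadamard matrix, so that $H'H=DI$. Take $C$ from Condition \ref{cond:loss} for regression, and $C=1$ for games. For $\kappa\in(0,1]$, define
\[
\sigma=\frac{\delta}{120\,Cq\ln(20k)},\qquad E=\frac16H\big(G-\kappa e_*\one'\big),\qquad \rho(\beta)=G\beta-\kappa(\one'\beta)e_* .
\]
Then $E\beta=H\rho(\beta)/6$. All entries of $E$ and of $\sigma Z$ lie in $[-\frac12,\frac12]$.

\paragraph{The game instance.} Set $\kappa=1/\Lambda$, and let $A$ consist of the three row blocks $E$, $-E$ and $\sigma Z$.

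\paragraph{The regression instance.} Assume $h\ge3C^2k$, and set
\[
\alpha=\frac{|\phi'(0)|\,\sigma}{h},\qquad \kappa=\frac{18C\alpha D}{\delta}.
\]
Since $\alpha\le C\sigma/h$, $D\le4qk$ and $\Lambda\le1.5\ln(20k)$, we have
\begin{equation}\label{eq:small}
\alpha\le\frac1{3C},\qquad \kappa\Lambda\le\frac{0.9\,Ck}{h}\le1 .
\end{equation}
Also $D\le4k^2\le m$, so $D$ divides $m$. Let $y=\one$, and let $X$ consist of four blocks of $m$ rows each: $\frac12\one\one'$, $E$, $-E$ and $-\sigma Z$. Each row of $\pm E$ is repeated $m/D$ times. Then
\begin{equation}\label{eq:F}
4F(\beta)=\phi\Big(\frac{\one'\beta}2\Big)+\frac1D\sum_{i=1}^D\Big[\phi\big((E\beta)_i\big)+\phi\big(-(E\beta)_i\big)\Big]+\frac1m\sum_{i=1}^m\phi\big(-\sigma(Z\beta)_i\big).
\end{equation}

In both instances, only $Z$ is unknown to the algorithm. One query to the instance can be simulated by one classical query, or two quantum queries, to $Z$.

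\section{Order of Complexity of Value Estimation}\label{sec:main}

The lower bound rests on (i) the number of queries needed to find the root, (ii) the effect of the root on the value of the game, and (iii) its effect on the optimal loss. We take these in order.

First, finding the root requires about $\delta k$ shares, and each share requires a search among $B$ noisy columns.

\begin{lemma}[Number of queries]\label{lem:queries}
A randomized algorithm that finds the root makes at least $\delta^3kBh^2/(10^6q^2)$ queries. A quantum algorithm that finds the root makes at least $c_0\,\delta k\sqrt B\,h$ queries, where $c_0>0$ is an absolute constant.
\end{lemma}
\begin{proof}See Appendix \ref{pf:queries}.\end{proof}

Second, the root changes the value of the game by about $1/\sqrt k$.

\begin{lemma}[Gap in the game]\label{lem:game}
Suppose $h\le\sigma\sqrt k$, and put $\gamma=\delta/(\Lambda\sqrt{qk})$. If $s_\rt=1$, then $v(A)\le\gamma/80$ with probability at least $0.95$. If $s_\rt=0$, then $v(A)\ge\gamma/24$. The two thresholds differ by at least $\sigma/\sqrt k$.
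\end{lemma}
\begin{proof}See Appendix \ref{pf:game}.\end{proof}

Third, it changes the optimal loss by about $k/h^2$.

\begin{lemma}[Gap in regression]\label{lem:reg}
Put $F_0=(\phi(\frac12)+3\phi(0))/4$ and $\Gamma=C\alpha^2D/4$. If $s_\rt=1$, then $F^*\le F_0+\Gamma$ with probability at least $0.95$. If $s_\rt=0$, then $F^*\ge F_0+9\Gamma$. The two thresholds differ by at least $12\sigma^2k/(Ch^2)$.
\end{lemma}
\begin{proof}See Appendix \ref{pf:reg}.\end{proof}

A suitable choice of the parameters now gives the main result. Write
\[
\psi(K)=K^{1-16/\ln\ln K}=K^{1-o(1)} .
\]

\begin{theorem}[Main theorem]\label{thm:main}
There is a constant $K_0$, depending only on $C$, such that the following hold whenever $K\ge K_0$.
\begin{enumerate}
\item For the game problem, with $K=\min\{n,p,\epsilon^{-2}\}$,
\[
\mathsf R\ge\max\{n,p\}\,\psi(K),\qquad \mathsf Q\ge\sqrt{\max\{n,p\}}\;\psi(K).
\]
\item For the regression problem under Condition \ref{cond:loss}, with $K=\min\{p,1/\epsilon\}$ and $n\ge K/\epsilon$,
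\[
\mathsf R\ge\frac p\epsilon\,\psi(K),\qquad \mathsf Q\ge\sqrt{\frac p\epsilon}\;\psi(K).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{pf:main}.\end{proof}

Together with Appendix \ref{app:upper}, the theorem determines $\mathsf R$ up to logarithmic factors and a factor $K^{o(1)}$. For games, its order is
\[
\min\{np,\ (n+p)/\epsilon^2\}.
\]
For the Lasso with $n\ge\epsilon^{-2}$, its order is
\[
\min\{p/\epsilon^2,\ p^2/\epsilon\}+1/\epsilon^2 .
\]
For the logistic and exponential losses with $n\ge\epsilon^{-2}$ and $p\ge1/\epsilon$, its order is $p/\epsilon^2$.

\section{Discussion}\label{sec:discuss}

Section \ref{sec:conseq} transfers the lower bounds to two familiar formulations. Section \ref{sec:related} identifies related techniques and explains where our bound loses.

\subsection{Boosting Margins and the Penalized Lasso}\label{sec:conseq}

Let $M_{ij}\in[-1,1]$ be the label of example $i$ times the confidence-rated prediction of base classifier $j$. The best margin of a weighted vote is $\max_{\beta\in\Delta_p}\min_i(M\beta)_i$. By the minimax theorem, it is also the edge that a weak learner can guarantee on the sample \cite{FS96}. Even its sign is hard to determine.

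\begin{proposition}\label{prop:margin}
The bounds in part 1 of Theorem \ref{thm:main} hold for deciding whether the best margin is at least $\epsilon$ or at most $-\epsilon$.
\end{proposition}
\begin{proof}See Appendix \ref{pf:props}.\end{proof}

Replacing the $\ell_1$ constraint by a penalty of constant size does not make estimation easier.

\begin{proposition}\label{prop:pen}
The bounds in part 2 of Theorem \ref{thm:main} hold for estimating
\[
\min_{\beta\in\mathbb R^p}\Big\{\frac1n\|y-X\beta\|_2^2+\lambda\|\beta\|_1\Big\}
\]
within $\epsilon$, for some known $\lambda=\lambda(n,p,\epsilon)\in[\frac1{16},\frac18]$.
\end{proposition}
\begin{proof}See Appendix \ref{pf:props}.\end{proof}

\subsection{Other Related Ideas and the Remaining Gap}\label{sec:related}

Codes whose small sets of coordinates reveal nothing are a standard source of lower bounds in classical and quantum property testing \cite{BHR,BFNR}. Using one variable for each local codeword is standard in linear programming decoding \cite{FWK}. Part 2 of Lemma \ref{lem:flow} is a dual form of the soundness argument for the sum-check protocol \cite{LFKN}, in which a false claim tends to stay false at a random evaluation point. A different recursive construction shows that estimating the size of a maximum matching takes almost quadratic time \cite{BRR}.

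Our setting requires these ideas to work inside a program with bounded entries and a unit $\ell_1$ budget. At accuracy $\epsilon$, such a program cannot enforce the constraint of any single leaf. The Hadamard rows enforce the constraints only in Euclidean norm, and the bounded potential $\pi$ shows that this is enough.

Each level of the tree costs a constant factor, both in privacy and in soundness. The arity is limited because a node needs $q^{r/2+1}$ columns. This is the source of the loss $K^{O(1/\ln\ln K)}$, which makes Theorem \ref{thm:main} an asymptotic statement. We do not know whether the loss can be reduced to a polylogarithmic factor.

\appendix

\section{Review of the Matching Upper Bounds}\label{app:upper}

\paragraph{Games.} The algorithm of \cite{GK} finds strategies $(x,\beta)$ with duality gap $\epsilon/2$ from $\widetilde O((n+p)/\epsilon^2)$ queries. The number $x'A\beta$ is then within $\epsilon/2$ of $v(A)$. It can be estimated within $\epsilon/2$ from $O(\epsilon^{-2})$ entries drawn according to $x$ and $\beta$. Alternatively, one can read all $np$ entries.

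\paragraph{Regression in high dimension.} For a bounded Lipschitz loss, a uniform sample of $O(\epsilon^{-2}\log(2p))$ rows approximates $F$ within $\epsilon$ on the whole $\ell_1$ ball, with probability $0.9$ \cite{KST}. Reading these rows costs $\widetilde O(p/\epsilon^2)$ queries.

\paragraph{The Lasso in low dimension.} The squared loss is $\frac18$-exp-concave on our domain, so there is an online algorithm with regret $O(p\log T)$ over $T$ rounds \cite{HAK}. Run it on $\widetilde O(p/\epsilon)$ random rows, at a cost of $\widetilde O(p^2/\epsilon)$ queries. Its average iterate $\beta$ is $\epsilon/2$-optimal with probability $0.9$.

To evaluate $F(\beta)$, draw a uniform row $i$ and two independent indices $j_1,j_2$ with probabilities proportional to $|\beta_j|$. Put $z_t=\|\beta\|_1\operatorname{sign}(\beta_{j_t})X_{ij_t}$, or $z_t=0$ if $\beta=0$. Then $(y_i-z_1)(y_i-z_2)$ is bounded and has mean $F(\beta)$, so $O(\epsilon^{-2})$ queries suffice. This last term is necessary when $n\ge\epsilon^{-2}$, because for $X=0$ and $y\in\{0,1\}^n$ the value $F^*$ is the mean of $y$.

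\section{Important Theorems on Quantum Query Complexity}\label{app:tools}

Let $Q(f)$ be the bounded-error quantum query complexity of a partial Boolean function $f$. The composition $f\circ g$ applies $g$ to disjoint blocks of the input and applies $f$ to the results. It is defined on the inputs for which all these values are defined. We use the following published facts, whose implied constants are absolute.

\begin{theorem}\label{thm:tools}
\leavevmode
\begin{enumerate}
\item \cite{BBCMW} The acceptance probability of a quantum algorithm with $T$ queries is a polynomial of degree at most $2T$ in the input bits.
\item \cite{BBBV} Distinguishing Hamming weight $0$ from weight $1$ on $B$ bits takes $\Omega(\sqrt B)$ quantum queries.
\item \cite{NW} For even $m$ and $1\le t\le m/4$, distinguishing Hamming weight $m/2$ from weight $m/2+t$ on $m$ bits takes $\Omega(m/t)$ quantum queries.
\item \cite{HLS,LMRSS,Kimmel} For partial Boolean functions $f$ and $g$, $Q(f\circ g)=\Omega(Q(f)Q(g))$.
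\end{enumerate}
\end{theorem}

The randomized lower bounds do not use this theorem.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:privacy}}\label{pf:privacy}

We prove the following by induction on $d$. In a tree of depth $d$, if a set $I$ has fewer than $(r/2+1)^d$ leaves, then the law of $s_I$ does not depend on the root label. For $d=0$, the set is empty.

For $d\ge1$, call a child of the root \emph{heavy} if its subtree contains at least $(r/2+1)^{d-1}$ leaves of $I$. At most $r/2$ children are heavy. The values of a uniform member of $\mathcal P$ at any $r/2+1$ distinct points are independent and uniform. So the labels of the heavy children are independent and uniform, whatever the root label is.

Given the labels of all children, the subtrees are independent. By induction, the law of the labels of $I$ below a child that is not heavy does not depend on the label of that child. Therefore the law of $s_I$ does not depend on the root label.

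The lemma follows because $\delta k=(r/2)^L<(r/2+1)^L$. \qed

\subsection{Proof of Lemma \ref{lem:flow}}\label{pf:flow}

For part 1, put weight $r^{-|u|}$ on the column $(u,P_u)$ of each internal node $u$. Put weight $r^{-L}=1/k$ on each good column, and zero elsewhere. Each of the $L+1$ levels has total weight $1$.

For a node $u$ other than the root, the coordinate $(u,s_u)$ of $Gw$ receives $r^{-|u|}$ from the column of $u$ and $-r^{-|u|}$ from the column of its parent. The coordinate $(\rt,1)$ receives $1$. No other coordinate receives anything, so $Gw=e_*$.

For part 2, define
\[
\pi_{u,a}=\begin{cases}2^{|u|-L},&a\ne s_u,\\0,&a=s_u,\end{cases}
\]
and set the unused coordinates to zero. Since $s_\rt\ne1$, we have $\pi'e_*=\delta$. For a good or slack column, $b_j=\pi'g_j=0$. For a bad column, $b_j=1$ and $\pi'g_j\in\{0,1\}$.

For an internal column $(u,P)$, we have $b_j=0$ and $\pi'g_j\ge-1$, so it remains to show $\pi'g_j\le0$. This is clear if $P(0)=s_u$. Otherwise $P\ne P_u$, and the two polynomials agree at no more than $r/2$ points. Then $P(c)\ne s_{uc}$ for at least $r/2$ children, and
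\[
\pi'g_{u,P}\le2^{|u|-L}-\frac1r\cdot\frac r2\cdot2^{|u|+1-L}=0 .
\]
This proves part 2. \qed

\subsection{Proof of Lemma \ref{lem:queries}}\label{pf:queries}

\paragraph{Randomized algorithms.} Put $\eta=\delta/(100q)$ and $\tau=\lfloor\eta^2h^2\rfloor$. Suppose that an algorithm finds the root with
\[
T\le\frac{\delta kB\eta^2h^2}{100}=\frac{\delta^3kBh^2}{10^6q^2}
\]
queries. We turn it into a procedure that reads at most $\delta k$ leaf labels and distinguishes $\mathcal S_0$ from $\mathcal S_1$.

We may assume that the algorithm queries only leaf columns and never repeats a query. Given $s$ and the offsets, the columns are independent and each has exchangeable entries. So the law of the interaction is unchanged if the $i$-th query to a column is answered by the $i$-th entry of that column. We adopt this convention.

\emph{Step 1: short prefixes look alike.} Suppose $i<\tau\le m/4$ entries of a column have been read, and $x$ of them were positive. In a good column, the next entry is positive with probability
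\[
\frac{m/2-x}{m-i}\in\Big[\frac13,\frac23\Big].
\]
In a bad column, this probability is larger by $2h/(m-i)\le2/(3h)$. The Kullback--Leibler divergence of the bad conditional law from the good one is at most the $\chi^2$ divergence, hence at most $(2/(3h))^2/(2/9)=2/h^2$. By the chain rule and Pinsker's inequality, the two laws of the first $\tau$ entries are at total variation distance at most $\sqrt\tau/h\le\eta$.

\emph{Step 2: the simulation.} The procedure draws independent uniform offsets $o_u$. Independently for each leaf column, it also draws a good string and a bad string, coupled so that their first $\tau$ entries agree with probability at least $1-\eta$. None of this depends on $s$.

It runs the algorithm on the matrix that uses the good string in the columns $(u,s_u,o_u)$ and the bad string in the other leaf columns. For each $s$ and each choice of offsets, this matrix has the correct law. Say that a query \emph{tests} the pair $(u,o)$ if it goes to some column $(u,a,o)$, at a position where the two strings of that column differ. The procedure needs to read $s_u$ only when $(u,o_u)$ is tested.

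\emph{Step 3: few labels are read.} Let $U_0$ count the pairs $(u,o)$ for which one of the $q$ columns $(u,a,o)$ has strings that differ within the first $\tau$ entries. Then $\mathbb EU_0\le q\eta kB$. Testing any other pair takes at least $\tau+1$ queries to one of its columns. So at most $U=U_0+T/(\tau+1)$ distinct pairs are tested.

Fix $s$, all the strings, and the coins of the algorithm. This fixes $U$, and the offsets remain independent and uniform. The answer to a query that tests nothing does not depend on the offsets. The answer to a query that tests $(u,o)$ is determined by whether $o_u=o$. The run is therefore an adaptive sequence of at most $U$ distinct guesses of the form ``$o_u=o$''.

Given the outcomes of all earlier guesses, the $j$-th guess at a leaf is correct with probability at most $1/(B-j+1)$. This is at most $2/B$ for $j\le B/2$. At most $2U/B$ leaves receive more than $B/2$ guesses. So the expected number of correct guesses is at most $4U/B$. Since $\tau+1\ge\eta^2h^2$, the expected number of labels read is, for every $s$, at most
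\[
\frac{4\,\mathbb EU}{B}\le4q\eta k+\frac{4T}{B\eta^2h^2}\le0.08\,\delta k .
\]

\emph{Step 4: the contradiction.} Stop the procedure, with output $0$, if it is about to read more than $\delta k$ labels. By Markov's inequality, this happens with probability at most $0.08$. The stopped procedure outputs $1$ with probability at least $0.52$ under $\mathcal S_1$, and at most $0.4$ under $\mathcal S_0$.

It is also a mixture of decision trees of depth at most $\delta k$ on the leaf labels. By Lemma \ref{lem:privacy}, each path of such a tree has the same probability under $\mathcal S_0$ and $\mathcal S_1$. This is a contradiction.

\paragraph{Quantum algorithms.} Encode the leaf labels by the $qk$ bits $x_{u,a}$, where $x_{u,a}=1$ exactly when $s_u=a$. Let $f$ be the partial function that maps the encoding of a valid labeling with $s_\rt\in\{0,1\}$ to $s_\rt$. A monomial of degree at most $\delta k$ involves at most $\delta k$ leaves. By Lemma \ref{lem:privacy}, it has the same mean under $\mathcal S_0$ and $\mathcal S_1$. Part 1 of Theorem \ref{thm:tools} then gives $Q(f)>\delta k/2$.

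Let $f_1$ be the OR of $B$ bits, restricted to inputs of weight at most one. Let $f_2$ equal $1$ on strings in $\{\pm1\}^m$ with $m/2$ positive entries, and $0$ on strings with $m/2+2h$ positive entries. Since $h\ge2$, we have $2h\le m/4$. Parts 2--4 of Theorem \ref{thm:tools} give
\[
Q(f\circ f_1\circ f_2)=\Omega\big(\delta k\sqrt B\,h\big).
\]

An input of $f\circ f_1\circ f_2$ is exactly a possible value of the leaf columns of $Z$, for some valid $s$ and some offsets, and the output is $s_\rt$. Permute the entries of each column independently and uniformly. This costs no queries and produces the law of Section \ref{sec:noise}. So an algorithm that finds the root computes $f\circ f_1\circ f_2$ on every input with probability at least $0.6$. A constant number of repetitions raises this to $2/3$. \qed

\subsection{Proof of Lemma \ref{lem:game}}\label{pf:game}

For $\beta\in\Delta_p$, we have $\rho=\rho(\beta)=G\beta-e_*/\Lambda$ and
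\[
\max_i(A\beta)_i=\max\Big\{\tfrac16\|H\rho\|_\infty,\ \sigma\max_i(Z\beta)_i\Big\}.
\]

Suppose $s_\rt=1$. Take $\beta=w/\Lambda$, with $w$ from Lemma \ref{lem:flow}, so that $\rho=0$. For each $i$, the number $\Lambda(Z\beta)_i$ is an average of $k$ independent uniform signs. Also $m=4h^2\le4\sigma^2k\le k$. Hoeffding's inequality and a union bound show that, with probability at least $0.95$,
\[
v(A)\le\frac\sigma\Lambda\sqrt{\frac{2\ln(20k)}k}\le\frac{\sqrt2\,\delta}{120\,q\Lambda\sqrt k}\le\frac\gamma{80}.
\]

Suppose $s_\rt=0$, and let $\beta\in\Delta_p$ be arbitrary. If $b'\beta\ge\delta/(2\Lambda)$, then \eqref{eq:mean} and $h\le\sigma\sqrt k$ give
\[
\sigma\max_i(Z\beta)_i\ge\frac{\sigma\delta}{2\Lambda h}\ge\frac{\delta}{2\Lambda\sqrt k}\ge\frac\gamma{24}.
\]
Otherwise, Lemma \ref{lem:flow} gives $\pi'\rho\le b'\beta-\delta/\Lambda\le-\delta/(2\Lambda)$. Since $\|\pi\|_2\le\sqrt D\le2\sqrt{qk}$,
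\[
\frac16\|H\rho\|_\infty\ge\frac{\|H\rho\|_2}{6\sqrt D}=\frac{\|\rho\|_2}6\ge\frac{|\pi'\rho|}{6\sqrt D}\ge\frac\gamma{24}.
\]

Finally, $\gamma/24-\gamma/80\ge\gamma/35\ge\sigma/\sqrt k$, because $35\Lambda\sqrt q\le120\,q\ln(20k)$. \qed

\subsection{Proof of Lemma \ref{lem:reg}}\label{pf:reg}

When $\|\beta\|_1\le1$, every argument of $\phi$ in \eqref{eq:F} lies in $[-\frac12,\frac12]$, so Condition \ref{cond:loss} applies.

Suppose $s_\rt=1$. Let $\beta$ be $\kappa w$ plus weight $1-\kappa\Lambda$ on a slack column. By \eqref{eq:small}, $\beta\ge0$ and $\one'\beta=1$, and hence $\rho(\beta)=0$. The first two terms of \eqref{eq:F} add up to $\phi(\frac12)+2\phi(0)$.

By \eqref{eq:mean}, the entries of $Z\beta$ sum to zero. Taylor's theorem then bounds the third term by $\phi(0)+C\sigma^2\|Z\beta\|_2^2/(2m)$. The good columns are independent and their entries have mean zero, so $\mathbb E\|Z\beta\|_2^2/m=\kappa^2/k$. By Markov's inequality, with probability at least $0.95$,
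\[
4F(\beta)-4F_0\le\frac{10C\sigma^2\kappa^2}{k}=\frac{3240\,C^2\sigma^2D}{\delta^2k}\cdot C\alpha^2D\le C\alpha^2D=4\Gamma .
\]
The last inequality uses $D\le4qk$ and $\sigma\le\delta/(120Cq)$.

Suppose $s_\rt=0$, and let $\|\beta\|_1\le1$. Put
\[
\omega=1-\one'\beta,\qquad \nu=\sum_j\max\{-\beta_j,0\},\qquad \rho=\rho(\beta).
\]
Since $\one'\beta=\|\beta\|_1-2\nu$, we have $\omega\ge2\nu\ge0$. We bound the three terms of \eqref{eq:F} from below.

Because $-\phi'\ge1/C$, the first term is at least $\phi(\frac12)+\omega/(2C)$.

Because $\phi(z)+\phi(-z)\ge2\phi(0)+z^2/C$ and $H'H=DI$, the second term is at least $2\phi(0)+\|\rho\|_2^2/(36C)$. Expanding $\|\rho+18C\alpha\pi\|_2^2\ge0$ and using $\|\pi\|_2^2\le D$ gives
\[
\frac{\|\rho\|_2^2}{36C}\ge-\alpha\pi'\rho-9C\alpha^2D=\alpha\kappa\delta(1-\omega)-\alpha\pi'G\beta-9C\alpha^2D .
\]

By convexity and \eqref{eq:mean}, the third term is at least $\phi(0)+\alpha b'\beta$.

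Lemma \ref{lem:flow} gives $b'\beta-\pi'G\beta=\sum_j\beta_j(b_j-\pi'g_j)\ge-\nu$. So the second and third terms together are at least
\begin{equation}\label{eq:two}
3\phi(0)+\alpha\kappa\delta(1-\omega)-\alpha\nu-9C\alpha^2D .
\end{equation}
Now use $\alpha\kappa\delta=18C\alpha^2D$, $\kappa\delta\le1$, $\nu\le\omega/2$ and \eqref{eq:small}. We obtain
\[
4F(\beta)-4F_0\ge9C\alpha^2D+\omega\Big(\frac1{2C}-\frac{3\alpha}2\Big)\ge36\Gamma .
\]

Finally, $\alpha\ge\sigma/(Ch)$ and $D\ge6k$ give $8\Gamma\ge12\sigma^2k/(Ch^2)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

For games we may assume $p\ge n$, since $v(-A')=-v(A)$ by the minimax theorem. In both problems, $p\ge K$. Every inequality below holds once $K$ exceeds a constant that depends only on $C$.

\paragraph{Common parameters.} Put $W=K^{1/\ln\ln K}$. By Bertrand's postulate, there is an odd prime $q$ between $\sqrt{\ln K}$ and $2\sqrt{\ln K}$. Both $q^q$ and $\ln K$ are $W^{o(1)}$. Let $L$ be the largest integer with $r^L\le K/W^5$. Then $L\ge2$. Since $\ln r\ge0.4\ln\ln K$, we also have $L\le2.5\ln W$. It follows that
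\begin{equation}\label{eq:par}
K/W^6\le k\le K/W^5,\qquad \delta\ge W^{-7/4},\qquad \sigma\ge W^{-2}.
\end{equation}

Take $B=\lfloor p/(2qk)\rfloor$. Since $p\ge2qk$, we have $kB\ge p/(4q)$. There are at most $p/2$ leaf columns and at most $kq^q<p/2$ internal columns. The remaining columns are slack.

\paragraph{The game.} Put $S=K$, and let $h$ be the largest power of two not exceeding $\sigma\sqrt k$. The instance has $2D+m\le9qk\le K\le n$ rows. Repeat a row to reach $n$ rows, which leaves the value unchanged. By Lemma \ref{lem:game}, \eqref{eq:par} and $\epsilon\le K^{-1/2}$, the two thresholds differ by at least
\[
\sigma/\sqrt k\ge\sqrt{W/K}\ge6\epsilon .
\]

\paragraph{Regression.} Put $S=K/\epsilon$, and let $h$ be the largest power of two not exceeding $\sigma\sqrt{k/(C\epsilon)}$. Since $1/\epsilon\ge K\ge kW^5$, we have
\[
h\ge\frac{k\sqrt W}{2\sqrt C}\ge3C^2k,
\]
as the construction requires. The instance has $4m=16h^2\le K/\epsilon\le n$ rows. Copy it $\lfloor n/(4m)\rfloor$ times, and fill the remaining rows of $X$ with zeros, keeping $y=\one$. This multiplies $F$ by a known factor $\theta\in[\frac12,1]$ and adds a known constant. By Lemma \ref{lem:reg}, the two thresholds now differ by
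\[
8\theta\Gamma\ge\frac{6\sigma^2k}{Ch^2}\ge6\epsilon .
\]

\paragraph{The query bounds.} In both problems, the thresholds depend only on the parameters. Run an algorithm that meets Criterion \ref{crit:est}, and compare its output with the midpoint of the thresholds. This finds the root, since it succeeds with probability at least $0.95\cdot\frac23>0.6$. The gap also leaves room to round all entries to $O(\log(1/\epsilon))$ bits.

By \eqref{eq:par}, $h\ge\sqrt S/(2\sqrt C\,W^5)\ge2$ in both problems. Lemma \ref{lem:queries} gives
\[
\mathsf R\ge\frac{\delta^3\,(kB)\,h^2}{10^6q^2}\ge\frac{pS}{W^{16}},\qquad
\mathsf Q\ge\frac{c_0}2\,\delta\sqrt k\,\sqrt{kB}\;h\ge\frac{\sqrt{pKS}}{W^{10}} .
\]
Since $\psi(K)=K/W^{16}$, substituting $S=K$ proves part 1, and substituting $S=K/\epsilon$ proves part 2. \qed

\subsection{Proofs of Propositions \ref{prop:margin} and \ref{prop:pen}}\label{pf:props}

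\paragraph{Proposition \ref{prop:margin}.} Let $A$ be the $n\times p$ game instance of Appendix \ref{pf:main}, negated and transposed if $n>p$. Let $t$ be the midpoint of its two thresholds. Both $t$ and the entries of $A$ lie in $[-\frac12,\frac12]$, so $M=t\one\one'-A$ has entries in $[-1,1]$. The best margin of $M$ is $t-v(A)$. Except with probability $0.05$, it is at least $3\epsilon$ for one root label and at most $-3\epsilon$ for the other. Deciding its sign therefore finds the root. \qed

\paragraph{Proposition \ref{prop:pen}.} Use the regression instance with $\phi(z)=(1-z)^2$ and $C=3$, and take $\lambda=\theta/8$. Up to a known additive constant, the penalized objective is $\theta J(\beta)$, where $J(\beta)=F(\beta)+\frac18\|\beta\|_1$ and $F$ is given by \eqref{eq:F}.

If $s_\rt=1$, the vector used in Appendix \ref{pf:reg} gives $\min J\le F_0+\frac18+\Gamma$ with probability at least $0.95$.

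Suppose $s_\rt=0$. Since $\phi''=2$ on all of $\mathbb R$, the bound \eqref{eq:two} holds for every $\beta\in\mathbb R^p$. From $\|\beta\|_1=1-\omega+2\nu$, we get
\[
\phi\Big(\frac{\one'\beta}2\Big)+\frac12\|\beta\|_1=\phi\Big(\frac12\Big)+\frac12+\frac{\omega^2}4+\nu .
\]
Here $\alpha=2\sigma/h\le1/18$. Hence $\nu-\alpha\nu\ge0$, and
\[
\frac{\omega^2}4-\alpha\kappa\delta\,\omega\ge-(\alpha\kappa\delta)^2\ge-\frac{\alpha\kappa\delta}{18}=-C\alpha^2D .
\]
Adding \eqref{eq:two} gives $J(\beta)\ge F_0+\frac18+8\Gamma$ for all $\beta$. The thresholds for $\theta\min J$ thus differ by $7\theta\Gamma\ge\frac78\cdot6\epsilon>2\epsilon$. An estimate within $\epsilon$ finds the root, and the query bounds of Appendix \ref{pf:main} apply. \qed

\end{document}
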